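# Sharp Noise Thresholds for Pure and Structured Quantum State Tomography under Local Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum state tomography (QST) is well understood for ideal copies, and recent guarantees allow global depolarizing noise. When each qubit is corrupted independently, however, only an exponentially small fraction of the copies is free of errors. In this paper, we determine the cost of such noise. Suppose that each of $n$ qubits suffers a uniformly chosen Pauli error with known probability $f$, and that collective measurements are allowed. We prove that worst-case tomography of pure states has three phases. Below the hashing bound $f_{\rm h}\approx 0.1893$, the noise is asymptotically free: the optimal fidelity from $T$ noisy copies equals the noiseless optimum $(T+1)/(T+2^n)$ up to an exponentially small term, although the state is not encoded. Between $f_{\rm h}$ and $f_{\rm c}\approx0.2775$, the cost grows exponentially faster than $2^n$, and Haar-random states are hardest. Above $f_{\rm c}$, learning an arbitrary pure state has the same exponential cost as distinguishing two cat states. We give the exact exponent for every $f$. We also give it for sparse states, matrix product states and other low-complexity classes. These classes have no free phase, and their exponential advantage ends at $f_{\rm c}$. Finally, adaptive single-copy measurements pay an exponential penalty at every positive noise rate.

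## 1 Introduction

Quantum state tomography (QST) reconstructs an unknown state from measurements of its copies. For pure states of $n$ qubits, the noiseless problem is solved exactly: the best worst-case expected fidelity from $T$ copies is $(T+1)/(T+2^n)$ [2, 3]. Single-qubit measurements attain the same copy complexity up to logarithmic factors [4].

Structure can remove the exponential dependence on $n$. Polynomially many copies suffice for matrix product states (MPSs) [5], for matrix product operators (MPOs) in Frobenius norm [6], and for sparse states [7, 8]. Qin [1] treats such classes together through their covering numbers and includes state preparation and measurement noise. In that work the noise is global, with strengths $\lambda$ and $a$, and it enters the bound through the factor $(1-\lambda)^{-2}(1-a)^{-2}$. Necessary conditions and more general noise are left open there.

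Independent noise on each qubit behaves very differently. Inverting it inside a linear estimator can increase the variance exponentially [9, 10], and exponential overheads are unavoidable in error mitigation [11, 12] and in noisy Pauli shadow tomography [13]. Extracting the leading eigenvector does not solve the problem, because this vector need not be the ideal state [14]. Related studies consider the outputs of noisy circuits [15] and adaptive tomography with noisy detectors [16]. These results suggest that local noise should multiply the cost of QST by an exponential factor, but they do not determine the factor.

> **Question:** What is the true sample complexity of QST under local noise, and how much does structure still help?

We answer this question for local depolarizing noise of every strength. For the class of all pure states, the suggested exponential factor is absent below the hashing bound [17], and even the leading constant is unchanged (Theorem 1). Above that bound we find the exact exponent, which has a second transition (Theorem 2). For structured classes, we prove a covering-number guarantee whose noise factor is optimal (Theorem 3). We also show that the free phase requires collective measurements (Theorem 4). To our knowledge, neither the free phase nor the minimax exponents were known.

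Several earlier ideas are used. The fragility of cat states is well known in metrology [18]. Hayden and Winter [19] relate positive coherent information to preservation of the geometry of a suitably chosen code space. Here no code can be chosen, and the noise makes some orthogonal states exponentially close. Our measurements come from recovery maps [20, 21], the chain rule and a minimax argument. Information-theoretic selection arguments of this kind appear in [22, Appendix A] and, with the recovery map, in [23, Section 4]. The main new steps are a procedure that finds a subspace containing the state at the optimal rate, and a procedure that shrinks such a subspace with almost no loss.

### 1.1 Notation

We write $D=2^n$, $\log$ for the binary logarithm, and $\ln$ for the natural logarithm. Mutual information, relative entropy $S(\cdot\|\cdot)$ and the Shannon entropy $\operatorname{Ent}$ are in nats. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The projector onto a subspace $W$ is $\Pi_W$. The letter $E$ denotes a string in $\{I,X,Y,Z\}^{\otimes n}$, and $|E|$ is its number of nonidentity factors. Implied constants may depend on the noise rate.

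## 2 Quantum System Characterization

### 2.1 Quantum States under Local State Preparation Noise

For real $z$, let $\mathcal N_z$ be the $n$-fold tensor power of $A\mapsto zA+(1-z)\operatorname{tr}(A)I/2$. It multiplies $E$ by $z^{|E|}$. Hence it is self-adjoint and $\mathcal N_z\mathcal N_{z'}=\mathcal N_{zz'}$. Preparation noise of strength $\lambda$ on each qubit replaces a state $\tau$ by $\mathcal N_{1-\lambda}(\tau)$.

### 2.2 Quantum Measurements under Local Measurement Noise

We model measurement noise of strength $a$ by applying $\mathcal N_{1-a}$ to each copy as it enters an otherwise ideal device. The observed state is then $\mathcal N_\nu(\tau)$, where $\nu=(1-\lambda)(1-a)\in(0,1)$ is known. With $f=3(1-\nu)/4$,
$$
\mathcal N_\nu(\tau)=\sum_E p_{|E|}\,E\tau E,\qquad p_w=(1-f)^{n-w}(f/3)^w .
$$
Let $G_w$ be the set of strings of weight $w$, and let $s_w=|G_w|p_w$. The numbers $s_w$ form the binomial distribution with parameters $n$ and $f$. For a unit vector $\psi$, put $\rho_\psi=\mathcal N_\nu(\psi\psi^\dagger)$.

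### 2.3 Estimation under Finite-Shot Statistical Noise

An estimator is an arbitrary positive operator-valued measure (POVM) on $T$ noisy copies. For pure states its outcome is a unit vector $\widehat\psi$, and we define
$$
F_n(f,T)=\sup_{\text{estimators}}\ \inf_{\psi}\ \mathbb E|\widehat\psi^\dagger\psi|^2,\qquad
T_n(f,\epsilon)=\min\{T:F_n(f,T)\ge1-\epsilon\}.
$$
The minimax squared trace-norm error of such estimators is $4(1-F_n)$. Since a learner with ideal copies can add the noise itself, the noiseless optimum [2, 3] gives
$$
F_n(f,T)\le \frac{T+1}{T+D}. \tag{1}
$$

## 3 Structured Quantum States

**Low-complexity classes.** As in [1], we describe a class $\mathbb X$ of states by the size $N$ of a Frobenius-norm $\eta$-net contained in $\mathbb X$. We call the class *low-complexity* if its states have rank at most $r=2^{o(n)}$ and, for each fixed $\epsilon>0$, it has a net with $\eta=\epsilon/\sqrt r$ and $\ln N=2^{o(n)}$. Examples are sparse states, MPSs and low-rank MPOs with polynomially many parameters. Projected entangled-pair states (PEPSs) of polynomial bond dimension also qualify when their local tensors have norm at most $2^{\operatorname{poly}(n)}$.

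**Cat states.** These are the states
$$
\psi_\varphi=\big(|0\rangle^{\otimes n}+e^{i\varphi}|1\rangle^{\otimes n}\big)/\sqrt2 .
$$
Their density matrices have four nonzero entries, and they are MPSs and PEPSs of bond dimension two.

## 4 Theoretical Guarantees for Quantum State Tomography under Local Noise

### 4.1 Characterization of Noise Strength

Three quantities govern the results:
$$
H(f)=-(1-f)\log(1-f)-f\log(f/3),\qquad \kappa=\frac{1+\nu}{2\nu^2},
$$
$$
R(f)=\max_{0\le s\le1}\Big\{-s-\log\big[(1-f)^{1+s}+3(f/3)^{1+s}\big]\Big\}.
$$
The first is the entropy of the error on one qubit, and the hashing bound $f_{\rm h}\approx0.1893$ solves $H(f_{\rm h})=1$. The second is the cost per qubit of undoing the noise in a single direction. The third is the decay rate of
$$
Z_n=\sum_w s_w\min\{1,Dp_w\},
$$
which controls the information carried by one noisy copy of a random state.

**Lemma 1.** *Let $\tau$ be any state.*

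*(a) For $z\in[0,1]$, $\|\mathcal N_z(\tau)\|\le\big(\frac{1+z}2\big)^n$ and $\|\mathcal N_z(\tau)\|_F^2\le\big(\frac{1+z^2}2\big)^n$.*

*(b) For Hermitian $A$, $\operatorname{tr}\big[(\mathcal N_\nu^{-1}(A))^2\mathcal N_\nu(\tau)\big]\le\kappa^n\|A\|_F^2$.*

*(c) $Z_n=2^{-nR(f)+O(\log n)}$, and $R(f)>0$ exactly when $f>f_{\rm h}$.*

*(d) The function $\log\kappa-R(f)$ is strictly increasing in $f$, and it equals $1$ at a unique point $f_{\rm c}>f_{\rm h}$.*

The proof is in Appendix A. Numerically, $f_{\rm c}\approx0.2775$.

### 4.2 Sample Complexity

**Tomography of Arbitrary Pure States.** Our main result shows that (1) is attained below the hashing bound.

**Theorem 1.** *Fix $f\in(0,3/4)$ with $f\ne f_{\rm h}$. There is $c>0$ such that, for all sufficiently large $n$ and all $T$,*
$$
F_n(f,T)\ge\frac{T+1}{T+2^n}-2^{-cn}\quad\text{if }f<f_{\rm h},
$$
$$
F_n(f,T)\le2^{-cn}\Big(1+\frac T{2^n}\Big)\quad\text{if }f>f_{\rm h}.
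$$

The proof is in Appendix E. For fixed $\alpha>0$, the optimal fidelity from $\lceil\alpha2^n\rceil$ copies therefore tends to $\alpha/(1+\alpha)$ below the threshold and to zero above it.

The idea is that $\rho_\psi$ is concentrated on about $2^{nH(f)}$ dimensions. Locating this subspace costs no more than noiseless tomography, and it confines the learned part of $\psi$ to an exponentially small fraction of the dimensions. The remaining parameters may each be exponentially expensive, but there are so few of them that their total cost is $o(2^n)$.

The next theorem covers all noise rates.

**Theorem 2.** *For fixed $f\in(0,3/4)$ and $\epsilon\in(0,1/2)$,*
$$
\log T_n(f,\epsilon)=n\max\{1+R(f),\ \log\kappa\}+O(\sqrt n).
$$

The proof is in Appendix F. Haar-random states force the first term, and two cat states force the second.

**Tomography of Structured States.** For structured classes, the role of the noise factor in [1] is played by $\kappa^n$.

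**Theorem 3.** *Let $\mathbb X$ be any class of states with an $\eta$-net of size $N\ge2$. For every $T\ge1$, some estimator with values in $\mathbb X$ satisfies*
$$
\sup_{\tau\in\mathbb X}\mathbb E\|\widehat\tau-\tau\|_F^2\le4\eta^2+\frac{160\,\kappa^n\ln N}{T}.
$$
*If $\mathbb X$ contains the cat states, this risk is at least $\frac1{32}\min\{1,\kappa^n/T\}$ for every estimator. If in addition $\mathbb X$ is low-complexity, the optimal number of copies for a fixed expected trace-norm error $\epsilon\in(0,1)$ is $2^{n\log\kappa+o(n)}$.*

The proof is in Appendix G. The following table evaluates the exponents in Theorems 2 and 3.

| Error probability $f$ | 0.05 | 0.15 | $f_{\rm h}$ | 0.25 | $f_{\rm c}$ | 0.40 |
|---|---|---|---|---|---|---|
| All pure states | 1 | 1 | 1 | 1.018 | 1.038 | 1.752 |
| Low-complexity classes containing the cat states | 0.150 | 0.492 | 0.645 | 0.907 | 1.038 | 1.752 |

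There are three regimes.

- For $f<f_{\rm h}$, noise is asymptotically free for unstructured pure states, while structured tomography already pays an exponential price.
- For $f_{\rm h}<f<f_{\rm c}$, both problems pay an exponential price, and structure still gives an exponential saving.
- For $f\ge f_{\rm c}$, every class of pure states that contains the cat states has the same exponent.

**Tomography with Single-Copy Measurements.** The free phase disappears if the copies are measured separately.

**Theorem 4.** *Every estimator that measures one copy at a time, with arbitrary adaptively chosen POVMs, has worst-case expected fidelity at most*
$$
2^{-n}\Big[2+T\Big(\frac{1+\nu}2\Big)^n\Big].
$$

The proof is in Appendix H. Constant fidelity thus requires $\Omega\big((4/(1+\nu))^n\big)$ single copies. For every $0<f<f_{\rm h}$, local noise creates an exponential advantage for collective measurements in a task that has none without noise.

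## 5 Conclusion

We determined the exponential cost of recovering pure and low-complexity states from locally depolarized copies at every noise rate. Below the hashing bound, we also determined the optimal fidelity for arbitrary pure states up to an exponentially small term.

These results concern the number of copies only. The measurements are obtained by a minimax argument, their internal operations are assumed to be ideal, and we do not give efficient circuits for them. Explicit measurements are a natural next goal. Other open cases are unknown noise rates, other channels, unstructured states of higher rank, and the limiting fidelity at $f=f_{\rm h}$.

## Appendix A. Proof of Lemma 1

Expanding the tensor power gives
$$
\mathcal N_z(\tau)=\sum_{S\subseteq\{1,\dots,n\}}z^{|S|}\Big(\frac{1-z}2\Big)^{n-|S|}\tau_S\otimes I_{S^c},
$$
where $\tau_S$ is a reduced state. Since $\|\tau_S\|\le1$, the first bound in (a) follows. The second follows from $\|\mathcal N_z(\tau)\|_F^2=\operatorname{tr}[\tau\mathcal N_{z^2}(\tau)]$. Part (b) follows from (a) and $\|\mathcal N_\nu^{-1}(A)\|_F\le\nu^{-n}\|A\|_F$.

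For (c), put $c(x)=-(1-x)\log(1-f)-x\log(f/3)$. Then $p_w=2^{-nc(w/n)}$ and $|G_w|=2^{nH(w/n)+O(\log n)}$. Therefore
$$
-\tfrac1n\log Z_n=\min_{0\le x\le1}\max_{0\le s\le1}\{(1+s)c(x)-H(x)-s\}+O\big(\tfrac{\log n}n\big).
$$
The expression is convex in $x$ and affine in $s$, so we may exchange the extrema. Minimizing over $x$ gives $R(f)$. The function maximized in the definition of $R(f)$ is concave in $s$, vanishes at $0$, and has derivative $H(f)-1$ there. This proves (c).

For (d), the derivative of that function with respect to $f$ is at most $2/((1-f)\ln2)$ for each $s$. The derivative of $\log\kappa$ is
$$
\frac4{3\ln2}\Big(\frac2\nu-\frac1{1+\nu}\Big)\ge\frac2{\nu\ln2},
$$
and $\nu<1-f$. Finally, $\kappa<1.6$ for $f\le f_{\rm h}$, whereas $\kappa\to\infty$ and $R$ stays bounded as $f\to3/4$. ∎

## Appendix B. Selecting a Label from Copies

We use the following theorem of Junge, Renner, Sutter, Wilde and Winter [21], which strengthens [20]. For every finite-dimensional state $\Omega_{JBC}$, there is a channel $\mathcal R:C\to JC$ such that
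$$
\mathcal R(\Omega_C)=\Omega_{JC},\qquad
\Big\|\sqrt{\Omega_{JBC}}\sqrt{\mathcal R(\Omega_{BC})}\Big\|_1\ge e^{-I(J;B|C)/2}. \tag{2}
$$

**Lemma 2.** *Let $\theta$ be a finitely valued random variable and $J$ a function of $\theta$. Let $\sigma_\theta$ and $\omega_\theta$ be states on $B$ and $C$, and let $\mathcal I=I(J;B|C)$ in the state $\Omega=\mathbb E[|J\rangle\langle J|\otimes\sigma_\theta\otimes\omega_\theta]$. There is a POVM on $C$ whose outcome $J'$ has the same distribution as $J$ and satisfies the following. For all projectors $P_j$,*
$$
\sqrt{\mathbb E\operatorname{tr}P_{J'}\sigma_\theta}\ \ge\ e^{-\mathcal I/2}-\sqrt{1-\mathbb E\operatorname{tr}P_J\sigma_\theta}. \tag{3}
$$
*For all Hermitian $X_j$,*
$$
\big|\mathbb E\operatorname{tr}(X_J-X_{J'})\sigma_\theta\big|\le\sqrt{\mathcal I}\Big(\sqrt{\mathbb E\operatorname{tr}X_J^2\sigma_\theta}+\sqrt{\mathbb E\operatorname{tr}X_{J'}^2\sigma_\theta}\Big). \tag{4}
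$$
*Given $T\ge1$, one can choose $t<T$ so that $\omega_\theta=\sigma_\theta^{\otimes t}$ gives $\mathcal I\le\operatorname{Ent}(J)/T$.*

*Proof.* Apply $\mathcal R$, read the label register, and discard $C$. The first identity in (2) shows that $J'$ and $J$ have the same distribution.

Apply any one measurement to $\mathbb E[|J\rangle\langle J|\otimes\sigma_\theta]$ and to $\mathbb E[|J'\rangle\langle J'|\otimes\sigma_\theta]$. By monotonicity of fidelity, the outcome distributions $q,q'$ satisfy $\sum_y\sqrt{q_yq'_y}\ge e^{-\mathcal I/2}$. Measuring the projector $\sum_j|j\rangle\langle j|\otimes P_j$ gives (3).

We also have $\sum_y(\sqrt{q_y}-\sqrt{q'_y})^2\le\mathcal I$. Measure $\sum_j|j\rangle\langle j|\otimes X_j$ and apply Cauchy–Schwarz to $\sum_y y(\sqrt{q_y}-\sqrt{q'_y})(\sqrt{q_y}+\sqrt{q'_y})$. This gives (4).

The last claim follows from the chain rule:
$$
\sum_{t<T}I(J;B_{t+1}|B_1\cdots B_t)=I(J;B_1\cdots B_T)\le\operatorname{Ent}(J).\qquad∎
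$$

**Reduction to priors.** POVMs on $T$ copies with a fixed finite output set form a compact convex set. The expected loss is affine in the POVM and in a finitely supported prior. By Sion's minimax theorem [24], a risk bound achievable for every such prior is achievable by one POVM for all states. For pure states, we round the output to a fixed finite net, at arbitrarily small loss.

All procedures below therefore know a finitely supported prior. They measure fresh copies in batches, and each batch uses the posterior given the earlier outcomes as its prior.

## Appendix C. Shrinking a Subspace

In this appendix, $O^*(\cdot)$ hides a factor $2^{O(\sqrt n)}\delta^{-O(1)}$, where the power of $\delta$ is an absolute constant.

**Proposition 1.** *Let $2^{-n}\le\delta\le1/2$, let $W$ be a subspace of dimension at most $K$, and let $0\le w_0\le n$. For every prior, a procedure using*
$$
O^*\Big(\frac{K+1/p_{w_0}}{s_{w_0}}+\max\{\kappa,1.92\}^n\Big)
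$$
*noisy copies outputs a unit vector $v$ with $\mathbb E|v^\dagger\psi|^2\ge\mathbb E\|\Pi_W\psi\|^2-\delta$.*

### C.1 One reduction step

A *probe* consists of a real linear combination $\Gamma$ of the maps $A\mapsto EAE$, a set $G$ of Pauli strings, and numbers $s\in(0,1]$, $\Lambda>0$ and $K'\ge1$. Writing $M_\psi=\Gamma(\rho_\psi)$, we require the following for every $\psi$ and every projector $P$:
$$
\operatorname{tr}M_\psi\le2,\qquad M_\psi\succeq\frac s{|G|}\sum_{E\in G}E\psi\psi^\dagger E, \tag{P1}
$$
$$
\operatorname{tr}[\Gamma(P)^2\rho_\psi]\le\Lambda\Big(\operatorname{tr}PM_\psi+\frac{s\operatorname{rank}P}{|G|}\Big), \tag{P2}
$$
$$
\operatorname{tr}PM_\psi\le\frac s{|G|}\Big(K'+\sqrt{K'\operatorname{rank}P}\Big). \tag{P3}
$$
Since $\Gamma$ is self-adjoint, $\operatorname{tr}\Gamma(P)\rho_\psi=\operatorname{tr}PM_\psi$.

**Lemma 3.** *Suppose that a probe is given, that $\delta\le1/2$ and $\delta s\ge2^{-O(n)}$, and that $1\le\dim W\le K$. For every prior, $O^*(1+K\Lambda/s)$ copies suffice to output a nonzero subspace $W'$ with*
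$$
\dim W'=O^*(K'),\qquad \mathbb E\|\Pi_{W'}\psi\|^2\ge\mathbb E\|\Pi_W\psi\|^2-6\delta .
$$

*Proof.* Let $\mathcal V$ be a Euclidean $\delta$-net of the unit sphere of $W$ with $L:=\ln(|\mathcal V|+1)=O(K\ln(3/\delta))$. For a possibly empty list $\mathbf v$ of elements of $\mathcal V$, let $S(\mathbf v)=\operatorname{span}\{Ev:E\in G,\ v\in\mathbf v\}$. For a subspace $U$ and a price $\mu>0$, define
$$
P_{U,\mathbf v}=\Pi_{U+S(\mathbf v)}-\Pi_U,\qquad g_\psi(U,\mathbf v)=\operatorname{tr}P_{U,\mathbf v}M_\psi,
$$
$$
h_\mu(U,\psi)=\max_{\mathbf v}\{g_\psi(U,\mathbf v)-\mu|\mathbf v|\}\in[0,2].
$$
The projector $P_{U,\mathbf v}$ has rank at most $|\mathbf v||G|$. Concatenating lists shows that
$$
h_\mu(U+S(\mathbf v),\psi)\le h_\mu(U,\psi)-\big(g_\psi(U,\mathbf v)-\mu|\mathbf v|\big). \tag{5}
$$
We start with $U=\{0\}$ and enlarge it in rounds.

*One round at price $\mu\le s$.* Condition on the history. Let $J$ be a list attaining $h_{2\mu}(U,\psi)$, and put $g=\mathbb Eg_\psi(U,J)$ and $m=\mathbb E|J|$. Then $g\ge\mathbb Eh_{2\mu}$ and $m\le g/(2\mu)$. If $g\le\mu$, let $J'$ be the empty list.

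Otherwise, encoding a list with a terminating symbol gives $\operatorname{Ent}(J)\le(m+1)L\le2Lg/\mu$. Apply Lemma 2 with $T_1=\lceil256\Lambda sL/\mu^2\rceil$ copies and $X_{\mathbf v}=\Gamma(P_{U,\mathbf v})$. Put $g'=\mathbb Eg_\psi(U,J')$, and recall that $\mathbb E|J'|=m$. If $g'<g$, then (P2) bounds both second moments in (4) by $\Lambda(g+sm)\le2\Lambda sg/\mu$. Hence
$$
g-g'\le4g\sqrt{\frac{\Lambda sL}{\mu^2T_1}}\le\frac g4 .
$$
Thus $g'-\mu m\ge g/4$.

Replace $U$ by $U+S(J')$. In both cases, with $U$ denoting the subspace before the update,
$$
\mathbb E\big[g_\psi(U,J')-\mu|J'|\big]\ge\tfrac14\max\{0,\ \mathbb Eh_{2\mu}(U,\psi)-\mu\}. \tag{6}
$$

*Doubling the price.* Set
$$
\ell=\lceil\sqrt n\rceil,\qquad \mu_j=2^{j-\ell}\delta s,\qquad Q=\big\lceil4(2/(\delta s))^{1/\ell}\big\rceil=2^{O(\sqrt n)}.
$$
Stage $j=0,\dots,\ell-1$ runs rounds at price $\mu_j$. Let $A_j$ be the unconditional expectation of $h_{\mu_j}$ at the start of stage $j$, and define $A_\ell$ in the same way at the end.

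Sum (5) and (6) over $Q$ possible rounds. Since $h_{\mu_j}\ge0$, there is $k<Q$ such that $\mathbb Eh_{\mu_{j+1}}\le\mu_j+4A_j/Q$ after $k$ rounds. This $k$ is determined by the prior, and we end the stage there. It follows that
$$
A_\ell\le\sum_{j<\ell}\mu_j+2(4/Q)^\ell\le2\delta s .
$$
Taking lists of length one, the final subspace satisfies
$$
\mathbb E\max_{v\in\mathcal V}g_\psi(U,(v))\le3\delta s. \tag{7}
$$
At most $\ell Q\lceil256\Lambda sL/\mu_0^2\rceil=O^*(1+K\Lambda/s)$ copies have been used.

*Overlap.* Choose $v\in\mathcal V$ with $|v^\dagger\psi|^2\ge\|\Pi_W\psi\|^2-2\delta$. For $E\in G$, the space $U+S((v))$ contains $Ev$. Therefore (P1) gives
$$
g_\psi(U,(v))\ge s\Big(\|\Pi_W\psi\|^2-2\delta-\frac1{|G|}\sum_{E\in G}\|\Pi_UE\psi\|^2\Big).
$$
Let $W'=EU$ for a uniformly random $E\in G$. By (7), $\mathbb E\|\Pi_{W'}\psi\|^2\ge\mathbb E\|\Pi_W\psi\|^2-5\delta$.

*Dimension.* Put $u=\mathbb E\dim U$. Summing the nonnegative quantities in (6) gives $\mathbb E\operatorname{tr}\Pi_UM_\psi\ge\mu_0u/|G|$. By (P3) and Jensen's inequality,
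$$
2^{-\ell}\delta u\le K'+\sqrt{K'u},
$$
so $u\le4^{\ell+1}\delta^{-2}K'$. If $\dim W'$ is zero or exceeds $4^{\ell+1}\delta^{-3}K'$, replace $W'$ by a fixed line. By Markov's inequality, this loses at most another $\delta$. ∎

### C.2 Proof of Proposition 1

We apply Lemma 3 $O(n)$ times, with $\delta$ replaced by a small multiple of $\delta/n$. The dimension bound after each application depends only on its probe, so the hidden factors do not compound. Put
$$
b_z=\frac{1+3z}4,\qquad b=b_\nu=1-f,\qquad k(z)=\min\Big\{\frac1{b_z},\ \frac{1+z^2}{2b_z^2}\Big\}.
$$
The unit trace and Lemma 1(a) give, for every projector $P$,
$$
\operatorname{tr}P\mathcal N_z(\psi\psi^\dagger)\le b_z^n\Big(k(z)^n+\sqrt{k(z)^n\operatorname{rank}P}\Big). \tag{8}
$$

**Step 1: errors of decreasing weight.** The choices
$$
\Gamma=\operatorname{id},\quad G=G_w,\quad s=s_w,\quad\Lambda=1,\quad K'=1/p_w
$$
form a probe. For $w=0$, (8) allows $K'=k(\nu)^n$ instead. Apply these probes for $w=w_0,w_0-1,\dots,0$.

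The first application costs $O^*(K/s_{w_0})$. Since $p_w/p_{w+1}$ is constant, each later one costs $O^*(1/(p_ws_w))$. The sequence $p_ws_w=\binom nw3^wp_w^2$ is log-concave, so its minimum over $0\le w\le w_0$ is at an endpoint. At $w=0$ we have $1/(p_0s_0)=b^{-2n}\le\kappa^n$, because
$$
(1+\nu)(1+3\nu)^2-32\nu^2=(1-\nu)^2(1+9\nu)\ge0 .
$$
We thus reach dimension $O^*(k(\nu)^n)$ within the stated budget. If $\nu>3/4$, go directly to Step 4.

**Step 2: partial inversion.** We next reach dimension $O^*((b/\nu)^{2n})$. If $\nu\le1/3$, this already holds because $(b/\nu)^2\ge9/4>2$. Assume therefore that $1/3<\nu\le3/4$.

For $z\in[\nu,1]$, write $\mathcal N_{z/\nu}(A)=\sum_Ec_EEAE$, as in probabilistic error cancellation [10]. The one-qubit coefficients are $(1+3z/\nu)/4$ and three copies of $(1-z/\nu)/4$. Hence
$$
\gamma:=\sum_E|c_E|=\Big(\frac{3z-\nu}{2\nu}\Big)^n\ge1 .
$$
Define the channel $\mathcal C(A)=\gamma^{-1}\sum_E|c_E|EAE$, and let $\beta=(b_zk(z))^n\le1$. We claim that
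$$
\Gamma=\mathcal N_{z/\nu}+\beta\mathcal C,\quad G=\{I\},\quad s=b_z^n,\quad\Lambda=4\gamma^2/\beta,\quad K'=2k(z)^n
$$
is a probe. Indeed, $M_\psi=\mathcal N_z(\psi\psi^\dagger)+\beta\mathcal C(\rho_\psi)$ satisfies (P1), and (8) gives (P3). The coefficients of $\Gamma$ are at most $2|c_E|$ in absolute value, so Cauchy–Schwarz gives $\Gamma(P)^2\preceq4\gamma^2\mathcal C(P)$. This implies (P2).

Starting from dimension $O^*(k(z)^n)$, this probe costs
$$
O^*\big(\gamma^2b_z^{-2n}\big)=O^*\bigg(\Big[\frac{2(3z-\nu)}{\nu(1+3z)}\Big]^{2n}\bigg). \tag{9}
$$
Put $y=1-\nu$ and $z_*=\nu+y^2/6$. Increase $z$ from $\nu$ to $z_*$ in $n$ equal steps, applying the probe each time. Since $\ln k$ is Lipschitz, consecutive values of $k(z)^n$ differ by a constant factor, so (9) applies throughout.

The bracket in (9) increases with $z$. At $z_*$ we have $3z_*-\nu=(2-y)^2/2$ and $1+3z_*=(2-y)(4-y)/2$. Since $8(2-y)\le(4-y)^2$, the square of the bracket is at most
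$$
\frac{4(2-y)^2}{\nu^2(4-y)^2}\le\frac{2-y}{2\nu^2}=\kappa .
$$
Every application therefore costs $O^*(\kappa^n)$.

It remains to check that $k(z_*)\le(b/\nu)^2$. Direct expansion gives
$$
b^2b_{z_*}^2-\frac{\nu^2(1+z_*^2)}2=y^2\Big(-\frac1{24}+\frac y4-\frac{599y^2}{2304}+\frac{151y^3}{2304}-\frac{47y^4}{9216}\Big).
$$
On $[1/4,2/3]$, the expression in parentheses is at least $-1/24+y/4-0.26y^2$. This concave function is positive at both endpoints, which proves the claim.

**Step 3: erasing fewer and fewer qubits.** Let $\mathcal D_t$ completely depolarize a uniformly random set of $t$ qubits. It is a Pauli channel in which the identity has probability $4^{-t}$. Set $\Gamma=\mathcal N_\nu^{-1}\mathcal D_t$. This map multiplies a Pauli string with $u$ identity factors by
$$
\nu^{u-n}\frac{\binom ut}{\binom nt}\le\frac{\nu^{-n}4^{-t}}{q_t},\qquad q_t:=\binom nt\Big(\frac{1-\nu}{4\nu}\Big)^t,
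$$
where we used $\binom ut\nu^{u-t}(1-\nu)^t\le1$. By Lemma 1(a),
$$
\operatorname{tr}[\Gamma(P)^2\rho_\psi]\le\kappa^n16^{-t}q_t^{-2}\operatorname{rank}P .
$$
Thus $G=\{I\}$, $s=4^{-t}$, $\Lambda=\kappa^ns/q_t^2$ and $K'=4^t$ complete a probe. From dimension $K_0$, it costs $O^*(1+K_0\kappa^n/q_t^2)$.

The numbers $q_t$ sum to $(b/\nu)^n$ and are proportional to a binomial distribution with parameter $x=1-\nu/b$. At a mode $t_*$, we have $t_*\le nx+1$ and
$$
q_{t_*}\ge\frac{(b/\nu)^n}{n+1}=\frac{(1-x)^{-n}}{n+1}\ge\frac{2^{t_*}}{2(n+1)}.
$$
The sequence $q_t/2^t$ is log-concave and starts at $1$. Hence $q_t\ge2^t/(2(n+1))$ for all $t\le t_*$.

Apply the probes for $t=t_*,t_*-1,\dots,0$. The first starts from dimension $O^*((b/\nu)^{2n})$, and each later one starts from $O^*(4^t)$. Each therefore costs $O^*(\kappa^n)$, and the final dimension is $O^*(1)$.

**Step 4: selecting a vector.** Suppose the current subspace has dimension $K_0$. Let $J$ be the point of a $\delta$-net of its unit sphere that has the largest overlap with $\psi$. Apply Lemma 2 with $X_v=\mathcal N_\nu^{-1}(vv^\dagger)$. This observable has mean $|v^\dagger\psi|^2$ and, by Lemma 1(b), second moment at most $\kappa^n$. By (4), $O^*(K_0\kappa^n)$ copies give a vector that loses only $O(\delta)$ in expected overlap.

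After Step 3, this cost is $O^*(\kappa^n)$. If $\nu>3/4$, it is $O^*((\kappa/b)^n)$, and
$$
\frac\kappa b=\frac{2(1+\nu)}{\nu^2(1+3\nu)}<1.92 .\qquad∎
$$

## Appendix D. Two Converse Bounds

**Lemma 4.** *$F_n(f,T)\le(2+4nZ_nT)/D$.*

*Proof.* Let $\psi$ be Haar-random. Let $\alpha$ be the total probability of the strings with $p_{|E|}>1/D$. Let $\beta=D\sum p_{|E|}^2$, summed over the other strings. Then $Z_n=\alpha+\beta$. We first show that
$$
\mathbb ES(\rho_\psi\|I/D)\le2nZ_n. \tag{10}
$$
If $\alpha>1/2$, this follows from $S(\rho_\psi\|I/D)\le\ln D$.

Otherwise, let $\sigma_\psi$ be the normalized contribution to $\rho_\psi$ of the strings with $p_{|E|}\le1/D$. Since $\mathbb E|\psi^\dagger E\psi|^2=1/(D+1)$ for $E\ne I$,
$$
D\,\mathbb E\operatorname{tr}\sigma_\psi^2\le1+\frac\beta{(1-\alpha)^2}.
$$
Convexity and $S(\sigma\|I/D)\le D\operatorname{tr}\sigma^2-1$ bound the left side of (10) by $\alpha\ln D+2\beta$. This proves (10).

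By Holevo's bound, every estimator has $I(\psi;\widehat\psi)\le2nZ_nT$. For a fixed unit vector $v$, the moments $\mathbb E|v^\dagger\psi|^{2j}\le j!/D^j$ give $\mathbb Ee^{D|v^\dagger\psi|^2/2}\le2$. The variational formula for relative entropy therefore gives
$$
I(\psi;\widehat\psi)\ge\frac D2\,\mathbb E|\widehat\psi^\dagger\psi|^2-\ln2 .
$$
Combining the two bounds proves the lemma. ∎

**Lemma 5.** *Suppose that the density matrices of two cat states have Frobenius distance $\Delta$. For any measurement on $T$ noisy copies, their outcome distributions have total variation distance at most $\Delta\sqrt{T/\kappa^n}$.*

*Proof.* The state $\rho_{\psi_\varphi}$ is block diagonal, and only its block on $\operatorname{span}\{|0\rangle^{\otimes n},|1\rangle^{\otimes n}\}$ depends on $\varphi$. This block is
$$
\frac m2\big[I+x(\cos\varphi\,X+\sin\varphi\,Y)\big],\qquad m=\Big(\frac{1+\nu}2\Big)^n+\Big(\frac{1-\nu}2\Big)^n,\quad x=\frac{\nu^n}m .
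$$
Taking square roots, the two noisy states satisfy
$$
\|\sqrt\rho-\sqrt{\rho'}\|_F^2=m\big(1-\sqrt{1-x^2}\big)\Delta^2\le mx^2\Delta^2\le\kappa^{-n}\Delta^2 .
$$
The left side equals $2-2\operatorname{tr}\sqrt\rho\sqrt{\rho'}$, so it grows by a factor of at most $T$ under tensor powers. Now use $\frac12\|\sigma-\sigma'\|_1\le\|\sqrt\sigma-\sqrt{\sigma'}\|_F$. ∎

## Appendix E. Proof of Theorem 1

For $f>f_{\rm h}$, combine Lemma 4 with Lemma 1(c).

Now let $f<f_{\rm h}$, and choose $\xi>0$ with $f+\xi<f_{\rm h}$. Let $G$ consist of the strings of weight at most $(f+\xi)n$, so that $|G|\le2^{nH(f+\xi)}$. Set $\delta=2^{-c_0n}$ for a sufficiently small constant $0<c_0\le1/4$. By Hoeffding's inequality, the error lies outside $G$ with probability at most $e^{-2\xi^2n}\le\delta^7$.

**Proposition 2.** *For large $n$, every prior and every $T_1\le D/\delta$, a procedure using at most $T_1$ copies outputs a subspace $W$ with*
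$$
\dim W\le\delta^{-4}|G|,\qquad\mathbb E\|\Pi_W\psi\|^2\ge\frac{T_1}{T_1+D}-O(\delta).
$$

*Proof.* We maintain a subspace $U$, initially $\{0\}$. Write $\Pi^\perp=I-\Pi_U$ and $x_\psi=\operatorname{tr}\Pi^\perp\rho_\psi$, and let $x$ be the posterior mean of $x_\psi$. Put $m=\lfloor\delta D\rfloor$ and $m_0=\lceil\delta^3D\rceil$. While $x\ge\delta$ and at least $m$ copies remain, we perform the following round.

*Filtering.* Measure $\{\Pi^\perp,\Pi_U\}$ on each copy used in the round. Keep the copy in the first case, and replace it by a classical flag in the second. A kept copy has state $\sigma_\psi=\Pi^\perp\rho_\psi\Pi^\perp/x_\psi$. Let $I_t$ be the mutual information between $\psi$ and one filtered copy, conditioned on $t$ others.

Consider $m$ filtered copies. The pattern of flags depends on $\psi$ only through the number $k$ of kept copies, so it carries at most $\ln(m+1)$ nats.

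Let $V$ be a Stinespring isometry of $\mathcal N_\nu$. Then $\sigma_\psi$ has a purification proportional to $(\Pi^\perp\otimes I)V\psi$, which lies in a fixed space of dimension at most $D$. The $k$-th tensor power of this purification lies in the corresponding symmetric subspace. Given the flags, the kept copies therefore carry at most
$$
\ln\binom{k+D-1}k\le\int_0^k\ln(1+D/y)\,dy
$$
nats. The right side is concave in $k$, and $\mathbb Ek=mx$. With $u(t)=\ln(1+D/(tx))$, the chain rule gives
$$
\sum_{t<m}I_t\le\ln(m+1)+x\int_0^mu(t)\,dt. \tag{11}
$$

*Choosing the batch size.* Some integer $t\in[m_0,m)$ satisfies $I_t\le x(u(t)+\delta)$. Otherwise, since $u$ decreases and all $I_t\ge0$, (11) would imply
$$
\delta(m-m_0)\le\frac{\ln(m+1)}x+\int_0^{m_0}u(t)\,dt\le\frac n\delta+m_0\big(u(m_0)+1\big).
$$
The left side is $(1-o(1))\delta^2D$. The right side is $O(n/\delta+\delta^3D\ln(1/\delta))=o(\delta^2D)$, a contradiction. For such a $t$,
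$$
e^{-I_t/x}\ge e^{-\delta}\frac{tx}{D+tx}\ge(1-2\delta)\frac{tx}D. \tag{12}
$$

*Enlarging the subspace.* For the analysis, condition on the event that copy $t+1$ is kept. This reweights the prior by $x_\psi/x$. By the chain rule and strong subadditivity, the conditional mutual information in this ensemble is at most $I_t/x$.

Apply Lemma 2 to this ensemble with $J=\psi$, with $B$ in the state $\sigma_\psi$, and with $C$ consisting of $t$ filtered copies. Let $P_\psi$ project onto $\operatorname{span}\{\Pi^\perp E\psi:E\in G\}$. Only errors outside $G$ contribute to $\operatorname{tr}(\Pi^\perp-P_\psi)\rho_\psi$. Hence the reweighted mean of $1-\operatorname{tr}P_\psi\sigma_\psi$ is at most
$$
\frac{\delta^7}x\le\delta^6\le\delta^2\,\frac{tx}D .
$$
Use (3) and (12), and then undo the reweighting. This gives
$$
\mathbb E\operatorname{tr}P_{J'}\rho_\psi\ge x\big(\sqrt{1-2\delta}-\delta\big)^2\frac{tx}D\ge\beta tx^2,\qquad\beta:=\frac{1-4\delta}D .
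$$
Perform this measurement on $t$ fresh filtered copies, and add the range of $P_{J'}$ to $U$. The new posterior mean $x'$ satisfies
$$
\mathbb Ex'\le x-\beta tx^2\le\Phi(x,t),\qquad\Phi(x,t):=\frac x{1+\beta tx}. \tag{13}
$$

*Combining the rounds.* The function $\Phi$ is increasing and concave in $x$, and $\Phi(\Phi(x,t),t')=\Phi(x,t+t')$. If $T'$ denotes the number of remaining copies, (13) shows that $\Phi(x,T')$ is a supermartingale.

At termination, either $x<\delta$ or $T'<m$. In both cases $x\le\Phi(x,T')+\delta$. Therefore
$$
\mathbb E\operatorname{tr}\Pi_U\rho_\psi\ge1-\Phi(1,T_1)-\delta=\frac{T_1}{T_1+D}-O(\delta).
$$
There are at most $T_1/m_0\le\delta^{-4}$ rounds, and each adds at most $|G|$ dimensions.

Finally, draw $E$ with probability $p_{|E|}$ and output $W=EU$. The average of $\|\Pi_W\psi\|^2$ over $E$ is exactly $\operatorname{tr}\Pi_U\rho_\psi$. ∎

We follow Proposition 2 by Proposition 1, taking $w_0$ to be a mode of $(s_w)$. Then $s_{w_0}\ge1/(n+1)$ and $1/p_{w_0}=O(2^{nH(f)})$. Since $\kappa<1.6$, Proposition 1 uses
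$$
T_2\le2^{O(\sqrt n)}\delta^{-O(1)}\max\{2^{H(f+\xi)},1.92\}^n
$$
copies. The maximum is less than $2$, so $T_2\le\delta D$ when $c_0$ is small enough and $n$ is large.

If $T\le\delta D$, then $(T+1)/(T+D)=O(\delta)$ and there is nothing to prove. Otherwise take $T_1=\min\{T-T_2,\lfloor D/\delta\rfloor\}$. For every prior, the expected fidelity is at least
$$
\frac{T_1}{T_1+D}-O(\delta)=\frac{T+1}{T+D}-O(\delta).
$$
The minimax reduction proves the theorem for any $c<c_0$. ∎

## Appendix F. Proof of Theorem 2

Choose $w_0$ with $s_{w_0}\min\{1,Dp_{w_0}\}\ge Z_n/(n+1)$. Then
$$
\frac{D+1/p_{w_0}}{s_{w_0}}\le\frac{2(n+1)D}{Z_n}.
$$
Apply Proposition 1 with $W=\mathbb C^D$ and $\delta=\epsilon/2$, followed by the minimax reduction. Since $1.92^n\le D/Z_n$,
$$
T_n(f,\epsilon)\le2^{O(\sqrt n)}\big(D/Z_n+\kappa^n\big).
$$

Conversely, Lemma 4 gives $T_n(f,\epsilon)\ge((1-\epsilon)D-2)/(4nZ_n)$. The cat states $\psi_0$ and $\psi_\pi$ are orthogonal, so the fidelities of any output with them sum to at most one. Lemma 5 with $\Delta=\sqrt2$ therefore gives
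$$
F_n(f,T)\le\tfrac12+\tfrac12\sqrt{2T/\kappa^n},
$$
and hence $T_n(f,\epsilon)\ge(1-2\epsilon)^2\kappa^n/2$. Lemma 1(c) completes the proof. ∎

## Appendix G. Proof of Theorem 3

Let $\{\tau_j\}$ be the net, and let $J$ index a point nearest to $\tau$. Condition on the history, let $\sigma$ be the current estimate, and put $d=\mathbb E\|\sigma-\tau\|_F^2$. Apply Lemma 2 with $t$ copies and $X_j=2\mathcal N_\nu^{-1}(\tau_j-\sigma)$.

Because $J$ and $J'$ have the same distribution,
$$
\mathbb E\|\tau_{J'}-\tau\|_F^2-\mathbb E\|\tau_J-\tau\|_F^2=\mathbb E\operatorname{tr}(X_J-X_{J'})\mathcal N_\nu(\tau).
$$
For the same reason, Lemma 1(b) bounds both second moments in (4) by $4\kappa^n(\sqrt d+\eta)^2$. With $u=\kappa^n\ln N/t$, we obtain
$$
\mathbb E\|\tau_{J'}-\tau\|_F^2\le\eta^2+4\sqrt u\,(\sqrt d+\eta)\le\frac d4+3\eta^2+18u .
$$
Start from any net point, and repeat this update with $t=1,2,\dots,2^k$, where $k$ is largest with $2^{k+1}-1\le T$. The final risk is at most
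$$
\frac8{T^2}+4\eta^2+\frac{144\kappa^n\ln N}T\le4\eta^2+\frac{160\kappa^n\ln N}T .
$$
The minimax reduction makes this bound uniform over $\mathbb X$.

For the lower bound, take two cat states with $\Delta=\frac12\min\{1,\sqrt{\kappa^n/T}\}$. By Lemma 5, their outcome distributions have total variation distance at most $1/2$. The two squared errors of any output sum to at least $\Delta^2/2$. One of the two risks is therefore at least $\Delta^2/8$.

For low-complexity classes, the trace-norm upper bound follows from $\|\widehat\tau-\tau\|_1\le\sqrt{2r}\|\widehat\tau-\tau\|_F$. Applied to $\psi_0$ and $\psi_\pi$, the same two-point argument gives expected trace-norm error at least $1-\sqrt{2T/\kappa^n}$. This is the matching lower bound. ∎

## Appendix H. Proof of Theorem 4

We use a noisy version of the Fisher information bound of Gill and Massar [25]. Let $\{A_j\}$ be an orthonormal basis of the Hermitian matrices. Let $\partial_j$ differentiate along $\psi\mapsto e^{-itA_j}\psi$ at $t=0$. For $Y\succeq0$,
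$$
\sum_j\big(\partial_j\,\psi^\dagger Y\psi\big)^2=\|[Y,\psi\psi^\dagger]\|_F^2\le2\|Y\|\,\psi^\dagger Y\psi. \tag{14}
$$
The identity $\sum_jA_jYA_j=\operatorname{tr}(Y)I$ also gives
$$
\sum_j\partial_j^2\,\psi^\dagger Y\psi=-2\big(D\,\psi^\dagger Y\psi-\operatorname{tr}Y\big). \tag{15}
$$

Put $\zeta=((1+\nu)/2)^n$. A POVM $\{Y_y\}$ on a noisy copy acts on $\psi$ through the effects $\mathcal N_\nu(Y_y)$. By (14) and Lemma 1(a), its Fisher information summed over $j$ is at most
$$
2\sum_y\|\mathcal N_\nu(Y_y)\|\le2\zeta D .
$$
The scores of successive adaptive measurements are martingale differences. The total Fisher information of the transcript is therefore at most $2\zeta DT$.

Let $P(y|\psi)$ be the distribution of the transcript, and put $F_y=|\widehat\psi(y)^\dagger\psi|^2$. Let $\overline F$ be the expected fidelity for Haar-random $\psi$. Use (15), integrate by parts using Haar invariance, and apply Cauchy–Schwarz with (14):
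$$
2(D\overline F-1)=\int\sum_{y,j}\partial_jP(y|\psi)\,\partial_jF_y\,d\psi\le\sqrt{2\zeta DT}\sqrt{2\overline F}\le\zeta T+D\overline F .
$$
Thus $\overline F\le(2+\zeta T)/D$. For continuous outcomes, replace the sums over $y$ by integrals. ∎
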